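# PLUG: Pooled LookUps of Gaussian Filters

Claude

*Autonomous unpublished manuscript*

## Optimal Exponents for Nonnegative Soft-Collision Attention in High Dimension

**Abstract.** SOCKET hashes every key into one of $R$ buckets in each of $L$ tables, and scores it by adding nonnegative bucket weights chosen by the query. Its analysis uses the normalized scores as attention weights and compares them with an angular surrogate. We determine what it costs to approximate softmax attention itself in this way, to constant error, for every unit query and every list of unit keys. Let the inverse temperature $\beta$ tend to infinity, in dimension $d$ with $d/\beta\to\infty$. The least possible number of table entries is then $LR=e^{(5/4+o(1))\beta}$. We also find the entire trade-off between the exponential growth rates of $L$ and $R$. The lower bound allows arbitrary data-agnostic hash functions, arbitrary nonnegative weights, and arbitrary dependence between tables. It is matched by PLUG, which pools correlated Gaussian filters into buckets. The exponent $5/4$ is also optimal among all data-agnostic nonnegative feature maps. SOCKET's Gaussian sign tables need exponent at least $1.544$, whatever nonnegative weights the query uses.

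## 1 Introduction

During long-context inference, every new token is compared with a large cache of keys. For a unit query $\mathbf q\in\mathbb R^d$, unit keys $\mathbf k_j$ and values $\mathbf v_j$, softmax attention returns

$$
\mathbf y(\mathbf q)=\frac{\sum_{j=1}^N e^{\beta\,\mathbf q^\top\mathbf k_j}\,\mathbf v_j}{\sum_{j=1}^N e^{\beta\,\mathbf q^\top\mathbf k_j}}. \tag{1}
$$

The inverse temperature $\beta$ absorbs the norms. For example, vectors of norm $\sqrt d$ under the usual $1/\sqrt d$ scaling give $\beta=\sqrt d$.

SOCKET, due to Joshi et al. [1], replaces each comparison by $L$ table lookups. A key stores one $P$-bit bucket identifier per table. The query spreads probability over the $R=2^P$ buckets of each table, and a key's score is the total probability on its buckets. The main theorem of [1] shows that the normalized scores approximate attention with the angular kernel $(1-\arccos(\mathbf q^\top\mathbf k)/\pi)^P$. The bound contains a bias term, and its constants depend on bucket occupancy and on the total kernel mass.

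These features leave a natural question open: *with the best possible hashes and bucket weights, how many tables and buckets does it take to approximate (1) on every input?* We answer it at the level of exponents. Table 1 shows a few points of the answer.

| $\ln L/\beta$ | $0.099$ | $15/64$ | $3/8$ | $5/4$ |
|---|---|---|---|---|
| Threshold for $\ln R/\beta$ over all schemes | $2.575$ | $19/16$ | $7/8$ | $0$ |
| Lower bound for Gaussian sign tables | $5.49$ | $2.32$ | $1.45$ | $1$ |

*Table 1: Exponents from Theorems 1 and 3, for nonnegative tables with $\beta\to\infty$ and $d/\beta\to\infty$.*

**Key Idea:** A bucket that serves keys of similarity $\rho$ has two jobs. It must distinguish them from orthogonal keys, which costs $\beta\rho$ in the exponent. It must also distinguish them from slightly less similar keys, which costs $\beta(1-\rho^2)$. We prove that these costs add. Their sum peaks at $\rho=1/2$, where it equals $5\beta/4$. To attain this value, we place many filters in one bucket and correlate them so that their accidental collisions obey a bound proportional to $e^{\beta\rho}$.

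Our contributions are as follows. All lower bounds assume $d/\beta\to\infty$.

**I. An exact trade-off:** We determine the boundary of the achievable exponents of $(L,R)$ for nonnegative tables (Theorem 1). The construction has SOCKET's format: independent tables, one bucket per key, and a probability vector per query. Its guarantee is uniform in the dimension, the context length and the unit keys.

**II. The optimal number of nonnegative features:** Data-agnostic linear attention with nonnegative features needs $e^{(5/4+o(1))\beta}$ features to approximate (1), and this many suffice (Theorem 2).

**III. A gap for sign tables:** No nonnegative query rule brings SOCKET's hash family below $LR=e^{1.544\beta}$ (Theorem 3).

These results concern scores used as attention weights, as in the theory of [1]. They do not limit top-$k$ selection followed by exact softmax.

## 2 Related Work

One line of work replaces softmax by an inner product of features. The positive features of Performer [2] have relative variance up to $e^{4\beta}-1$ on unit vectors, so $O(e^{4\beta})$ of them suffice for our task. Later constructions reduce the variance [3], and RACE attention [4] uses soft bucket assignments as features. For general sketches of the cache, Liberty, Andoni and Kleiner [5] prove a lower bound of $\Omega(de^\beta/\varepsilon)$ bits and give nearly optimal data-dependent coresets. Their exponent is $1$. Theorem 2 shows that data-agnostic nonnegative features pay an extra $e^{\beta/4}$. We know of no earlier determination of their optimal exponent.

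A second line concerns Gaussian filters for near-neighbor search [6, 7] and distance-sensitive hashing [8]. Charikar and Siminelakis [9] estimate kernel sums by combining hashes tuned to different similarities. We borrow both the filters and the use of many similarity levels. Their estimator evaluates the true kernel on sampled points, whereas a soft-collision score sees only bucket identifiers. Giving several filters one identifier is a form of binning [10], which Hadar et al. [11] use for correlation estimation. Our addition is the choice of correlation inside a bin.

The lower bound begins with the corruption method of communication complexity [12]. It then needs a bound on how quickly a rectangle's probability changes with correlation. At correlation zero, this follows from the level-one inequality [13]. Hadar et al. [11] prove a related local bound at correlation $\rho$, with $1-|\rho|$ where we need $1-\rho^2$. That difference accounts for the whole gap between exponents $1$ and $5/4$, so we prove the sharp form in Lemma 5.

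## 3 Background

### 3.1 Soft-Collision Schemes

An **$(L,R)$ scheme** uses a random seed, independent of the data, to choose measurable maps

$$
h_\ell:S^{d-1}\to[R],\qquad T_\ell:S^{d-1}\times[R]\to[0,\infty),\qquad \ell\in[L].
$$

The tables may be dependent. The score and the attention output are

$$
s(\mathbf q,\mathbf k)=\sum_{\ell=1}^L T_\ell(\mathbf q,h_\ell(\mathbf k)),\qquad
\widehat{\mathbf y}(\mathbf q)=\frac{\sum_j s(\mathbf q,\mathbf k_j)\mathbf v_j}{\sum_j s(\mathbf q,\mathbf k_j)}. \tag{2}
$$

A zero denominator counts as failure.

SOCKET uses **Gaussian sign tables**, in which $h_\ell(\mathbf k)=\operatorname{sign}(\mathbf W_\ell\mathbf k)$ for a standard Gaussian $P\times d$ matrix $\mathbf W_\ell$. In [1], the output (2) is called $\mathbf y_{\tau,L}$. That paper also studies an unbiased estimate $\mathbf T(\mathbf q)$ of (2), formed from $M$ sampled values. When all values have norm one, $\mathbf T(\mathbf q)$ is the mean of $M$ values drawn in proportion to their scores.

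A **nonnegative feature map of size $D$** uses instead the score $s=\sum_{i=1}^D\phi_i(\mathbf q)\phi_i'(\mathbf k)$. The functions $\phi_i,\phi_i'\ge0$ are again chosen by a data-independent seed.

### 3.2 Accurate Attention

Fix $\varepsilon\in(0,2)$ and $\delta\in(0,1)$. A scheme or feature map is **accurate** if

$$
\Pr\big[\|\widehat{\mathbf y}(\mathbf q)-\mathbf y(\mathbf q)\|_2\le\varepsilon\big]\ge1-\delta
$$

for every $N$, every unit query, every list of $N$ unit keys, and all values with $\|\mathbf v_j\|_2\le1$. Keys may repeat.

We measure error on the scale of a single value, which is also the scale of the output. The bound in [1] uses the spectral norm of the value matrix, which can be larger by a factor $\sqrt N$.

## 4 Introducing PLUG

We start from the identity behind positive random features [2]. If $\mathbf g$ is standard Gaussian and $\mu\lambda=\beta$, then

$$
\mathbb E\,e^{\mu\mathbf g^\top\mathbf k+\lambda\mathbf g^\top\mathbf q}=e^{(\mu^2+\lambda^2)/2}\,e^{\beta\mathbf q^\top\mathbf k}.
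$$

For pairs of similarity $\theta$, this expectation comes from directions with $\mathbf g^\top\mathbf k\approx\mu+\lambda\theta$ and $\mathbf g^\top\mathbf q\approx\lambda+\mu\theta$. Each PLUG table picks a level $\theta$ and keeps only these two windows. It then pools $n$ directions into each bucket.

The construction has two constants $\alpha_0,\gamma>0$, chosen in Appendix A.1. Let $R\ge3$, $R'=R-2$ and $K=\beta^{1/4}$. For $\theta\in[-2,2]$, set

$$
\begin{gathered}
\mu=\sqrt{\beta\max\Big\{1,\frac{1-\theta^2}{2\alpha_0}\Big\}},\qquad \lambda=\frac\beta\mu,\qquad S=\mu^2+\lambda^2,\\
a=\mu+\lambda\theta,\qquad b=\lambda+\mu\theta,\qquad H=\frac S2+\beta\theta.
\end{gathered}
$$

The pool size $n$ and the correlation $\omega$ within a pool are

$$
(n,\omega)=\begin{cases}\big(\lceil e^{S\theta^2/2-\gamma\beta}\rceil,\ \beta/(ab)\big),&\theta>0,\\ (1,0),&\theta\le0.\end{cases} \tag{3}
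$$

Since $ab=\beta+\theta(S+\beta\theta)$, we have $0\le\omega<1$. Finally, define

$$
\begin{gathered}
F(x)=e^{\mu(x-a-K)}\,\mathbb I[|x-a|\le K],\qquad G(x)=e^{\lambda(x-b)}\,\mathbb I[|x-b|\le\tfrac12],\\
\sigma=\min\Big\{1,\frac{e^{a^2/2-\gamma\beta}}{R'n}\Big\},\qquad C_\theta=\frac{4\mu\,e^{H+\beta\theta+\mu K}}{R'n\sigma}.
\end{gathered}
$$

### 4.1 The Final Algorithm

The $L$ tables are generated independently.

**Algorithm 1 (Table generation):** Draw $\theta$ uniformly from $[-2,2]$. For $r\in[R']$ and $i\in[n]$, put
$$\mathbf g_{r,i}=\sqrt\omega\,\mathbf z_r+\sqrt{1-\omega}\,\mathbf z_{r,i},$$
where all the $\mathbf z$'s are independent standard Gaussian vectors. Draw independent thresholds $\xi_{r,i}$ uniformly from $(0,1)$.

**Algorithm 2 (Key hashing):** The key *activates* $(r,i)$ if $\xi_{r,i}<\sigma F(\mathbf g_{r,i}^\top\mathbf k)$. Store the least $r$ with an activated direction. If there is none, store $R-1$.

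**Algorithm 3 (Query lookups):** Set $T(\mathbf q,r)=C_\theta\sum_{i=1}^nG(\mathbf g_{r,i}^\top\mathbf q)$ for $r\le R'$, and $T(\mathbf q,R-1)=0$. Output (2).

For fixed parameters, the entries are bounded. We can therefore scale all tables by one constant so that each sums to at most one, and put the remainder on the unused bucket $R$. Each table becomes a probability vector, and the output is unchanged. The analysis uses the unscaled entries.

## 5 Theoretical Insights

### 5.1 The Exponent

For $\alpha>0$, define

$$
e_\alpha(\rho)=\rho+\inf_{0<u\le\alpha}\Big(u+\frac{(1-\rho^2)^2}{4u}\Big),\qquad \mathcal E(\alpha)=\max_{0\le\rho\le1}e_\alpha(\rho). \tag{4}
$$

Appendix A.1 shows that

$$
\mathcal E(\alpha)=\begin{cases}5/4,&\alpha\ge3/8,\\[2pt] \alpha+\dfrac{1+3t^2}{4t},&\alpha=t-t^3,\quad 0<t<1/2.\end{cases} \tag{5}
$$

This function is continuous and nonincreasing.

### 5.2 Theoretical Analysis

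All limits are along a sequence $\beta\to\infty$, with $\varepsilon$ and $\delta$ fixed.

**Assumption 1.** $\ln L/\beta\to\alpha$ and $\ln R/\beta\to\kappa$, where $\alpha,\kappa\in[0,\infty)$.

**Assumption 2.** $d/\beta\to\infty$.

**Theorem 1.** *Suppose Assumption 1 holds.*

*(a) If Assumption 2 holds and accurate $(L,R)$ schemes exist, then*
$$\alpha>0\qquad\text{and}\qquad\alpha+\kappa\ge\mathcal E(\alpha).$$
*This remains true if accuracy is required only for scalar values $\pm1$ and $N\le Le^{\beta/2}$. It also remains true for the sampled output $\mathbf T(\mathbf q)$, with any $M$.*

*(b) If $R\ge3$, $\alpha>0$ and $\alpha+\kappa>\mathcal E(\alpha)$, then PLUG is accurate in every dimension for all sufficiently large $\beta$.*

In particular, under Assumption 2 the least value of $LR$ is $e^{(5/4+o(1))\beta}$. Tables can be exchanged for buckets at no cost in the exponent until $L\approx e^{3\beta/8}$. Below that point, the total size must grow.

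Allowing soft weights on the key side as well does not reduce the total size.

**Theorem 2.** *Under Assumption 2, the least size of an accurate nonnegative feature map is $D=e^{(5/4+o(1))\beta}$.*

The choice of hash family, however, changes the exponent.

**Theorem 3.** *Under Assumptions 1 and 2, accurate schemes with Gaussian sign tables satisfy*
$$\kappa\ge1\qquad\text{and}\qquad\alpha\kappa\ge\frac{\pi\ln2}{4}.$$
*Consequently, $\alpha+\kappa\ge1+\frac{\pi\ln 2}{4}>1.544$.*

The lower bound also applies to the surrogate studied in [1].

**Corollary 4.** *Replace the kernel in (1) by $(1-\arccos(\mathbf q^\top\mathbf k)/\pi)^P$. If $P\to\infty$ and $d/P\to\infty$, then every accurate $(L,2^P)$ scheme has $\ln L\ge(1-o(1))P/(\pi^2\ln2)$.*

Theorem 1 is proved in Appendix A, and the other statements in Appendix B.

### 5.3 Why Is the Exponent 5/4?

Call $X,Y\in\{\pm1\}^d$ *$\rho$-correlated* if their coordinate pairs are independent, with law $(1+\rho xy)/4$. We write $\mathbb E_\rho$ and $\Pr_\rho$ for this distribution.

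**Lemma 5.** *Let $f,g:\{\pm1\}^d\to[0,1]$, neither identically zero, and let $p(\rho)=\mathbb E_\rho f(X)g(Y)$. For $0\le\rho<1$,*

$$
(1-\rho^2)\,\frac{|p'(\rho)|}{p(\rho)}\le2\sqrt{UV},\qquad\text{where}\quad U=\ln\frac{\mathbb Ef}{p(\rho)},\quad V=\ln\frac{\mathbb Eg}{p(\rho)}.
$$

Here is the informal picture. Let $f$ indicate a bucket and let $g$ be the query's weight on it. Since $p(0)=\mathbb Ef\,\mathbb Eg$,

$$
\ln\frac1{p(\rho)}=\ln\frac{p(\rho)}{p(0)}+U+V. \tag{6}
$$

Some bucket must supply about a $1/(LR)$ share of the score at similarity $\rho$, which bounds the left side by about $\ln(LR)$. To keep orthogonal keys from overwhelming the output, the first term on the right must be about $\beta\rho$ or more. To keep slightly less similar keys from doing so, we need $p'/p\gtrsim\beta$. Lemma 5 then gives $U+V\gtrsim\beta(1-\rho^2)$. Finally, a key occupies only $L$ buckets, which forces $U\lesssim\ln L$. These are the constraints in (4).

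## 6 Conclusion and Limitations

In high dimension, nonnegative soft collisions can reproduce softmax attention on every input with $e^{(5/4+o(1))\beta}$ table entries, and this exponent is optimal. Reaching it requires replacing SOCKET's hash family.

The results are asymptotic and worst-case, and we report no experiments. They count table entries and lookups. Building a PLUG table takes more time, because each entry sums over a pool. We do not treat signed weights or dimension $d=O(\beta)$, and we do not determine the exact exponent of sign tables.

The exponential cost comes from using the sum itself as the weight. With $m$ sign bits, the estimator of [14] recovers $\mathbf q^\top\mathbf k$ with sub-Gaussian error of order $m^{-1/2}$. Exponentiating it gives mean relative error $O(\beta/\sqrt m)$ for $m\ge\beta^2$, so $O_{\varepsilon,\delta}(\beta^2)$ bits per key suffice. A method that scores keys individually can therefore avoid our bound by applying a nonlinearity after the lookups. Linear attention, which sums over keys before the query arrives, does not have this option.

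## Appendix A: Proof of Theorem 1

### A.1 Additional Notes on Theorem 1

**Evaluating the exponent.** For $\rho<1$, the minimizer in (4) is $u=\min\{\alpha,(1-\rho^2)/2\}$. Hence

$$
e_\alpha'(\rho)=1-\max\{2\rho,\ (\rho-\rho^3)/\alpha\}.
$$

This derivative decreases on $[0,1/2]$ and is negative beyond $1/2$. The maximum of $e_\alpha$ is therefore at $\rho=1/2$ when $\alpha\ge3/8$. Otherwise it is at the root $t\in(0,1/2)$ of $t-t^3=\alpha$. Substitution gives (5).

**Constants for the upper bound.** Under the hypotheses of (b), continuity lets us choose $\alpha_0,\gamma>0$ with

$$
\alpha_0+2\gamma<\alpha,\qquad\mathcal E(\alpha_0)+2\gamma<\alpha+\kappa. \tag{7}
$$

Then $\lambda\le\sqrt\beta\le\mu$, and $\mu,\lambda,|a|,|b|$ are all $O(\sqrt\beta)$. Their products with $K$ are $o(\beta)$. Every error term in Lemmas 6–8 is uniform in $\theta$, $d$, $\mathbf q$ and $\mathbf k$.

Fix unit vectors with $\mathbf q^\top\mathbf k=\rho$, and consider one table. Let $W=T(\mathbf q,h(\mathbf k))$. We compare $W$ with the idealized score

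$$
W^\circ=\sum_{r\le R'}W_r^\circ,\qquad W_r^\circ=C_\theta\sum_i\mathbb I[(r,i)\text{ is activated}]\,G(\mathbf g_{r,i}^\top\mathbf q).
$$

**Setting for the lower bound.** We allow any kernel $e^{\beta\psi(\mathbf q^\top\mathbf k)}$ with $\psi$ strictly increasing and continuously differentiable on $(-1,1)$. Softmax is the case $\psi(\rho)=\rho$. Fix $0<\eta<\rho<1$. Put $\Delta(\rho')=\psi(\rho)-\psi(\rho')$, and fix $0<\zeta<\Delta(\rho-\eta)/2$.

Keys and queries will be $X/\|X\|$ and $Y/\|Y\|$. Here $X,Y$ are correlated sign vectors, except in Theorem 3, where they are correlated standard Gaussian vectors.

### A.2 Intermediate Lemmas

**Lemma 6 (Mean).** *Let $W'=W^\circ\,\mathbb I[|\theta-\rho|\le1/K]$. Then $\mathbb EW'=(1+o(1))e^{\beta\rho}$ and $\mathbb E(W^\circ-W')=o(e^{\beta\rho})$.*

*Proof.* Tilt $\mathbf g$ by $e^{\mathbf g^\top(\mu\mathbf k+\lambda\mathbf q)}$, and use $\mu a+\lambda b=2H$. This gives

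$$
\mathbb E\,F(\mathbf g^\top\mathbf k)G(\mathbf g^\top\mathbf q)=e^{\beta\rho-H-\beta\theta-\mu K}\chi(\theta),
$$

where, for $\rho$-correlated standard normals $Z_1,Z_2$,

$$
\chi(\theta)=\Pr\big[\,|\lambda(\rho-\theta)+Z_1|\le K,\ \ |\mu(\rho-\theta)+Z_2|\le\tfrac12\,\big].
$$

Therefore

$$
\mathbb E[W^\circ\mid\theta]=4\mu\,\chi(\theta)\,e^{\beta\rho}. \tag{8}
$$

The factor $4$ cancels the density of $\theta$, so it remains to integrate $\mu\chi$.

If $|\theta-\rho|>1/K$, then $\mu|\theta-\rho|>K$, and $\chi\le\Pr[|Z_2|>K-1/2]$. This range contributes $o(1)$.

For the remaining range, note that $\lambda\le\mu$. The second condition in $\chi$ thus implies the first whenever $|Z_1|,|Z_2|\le K/3$ and $K\ge3/2$. Dropping the first condition changes the integral by $o(1)$.

The function $\ln\mu(\theta)$ is Lipschitz, with a constant independent of $\beta$. On $|\theta-\rho|\le1/K$, the substitution $t=\mu(\theta)(\theta-\rho)$ therefore has $dt=(1+O(1/K))\,\mu\,d\theta$, and its range contains $[-K,K]$. The claim follows from $\int_{\mathbb R}\Pr[|Z_2-t|\le1/2]\,dt=1$. ∎

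**Lemma 7 (Pooling error).** $\mathbb E|W-W^\circ|\le e^{\beta\rho-\gamma\beta+o(\beta)}$.

*Proof.* Algorithms 2 and 3 give $W^\circ-W^-\le W\le W^\circ+W^+$, where

$$
\begin{aligned}
W^-&=\sum_rW_r^\circ\,\mathbb I[\text{a direction outside bucket }r\text{ is activated}],\\
W^+&=C_\theta\sum_r\sum_{i\ne j}\mathbb I[(r,i)\text{ is activated}]\,G(\mathbf g_{r,j}^\top\mathbf q).
\end{aligned}
$$

Condition on $\theta$. A given direction is activated with probability at most $\sigma e^{-a^2/2+o(\beta)}$. By the choice of $\sigma$, each indicator in $W^-$ has mean at most $e^{-\gamma\beta+o(\beta)}$. It is independent of $W_r^\circ$, so (8) gives the required bound on $\mathbb EW^-$.

If $\theta\le0$, then $W^+=0$. Suppose $\theta>0$. For $i\ne j$, the standard normals $x=\mathbf g_{r,i}^\top\mathbf k$ and $x'=\mathbf g_{r,j}^\top\mathbf q$ have correlation $\omega\rho$. The windows imply

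$$
F(x)G(x')\le e^{o(\beta)}e^{a(x-a)+b(x'-b)}.
$$

Since $ab\,\omega=\beta$ by (3), taking expectations gives

$$
\mathbb E\,F(x)G(x')\le e^{-(a^2+b^2)/2+\beta\rho+o(\beta)}.
$$

Finally, $(a^2+b^2)/2=H+\beta\theta+S\theta^2/2$. Hence

$$
\mathbb E[W^+\mid\theta]\le(n-1)\,e^{\beta\rho-S\theta^2/2+o(\beta)}\le e^{\beta\rho-\gamma\beta+o(\beta)}.\qquad∎
$$

**Lemma 8 (Second moment).** $\mathbb E(W')^2\le e^{2\beta\rho+(\alpha-\gamma)\beta+o(\beta)}$.

*Proof.* Condition on $\theta$ with $|\theta-\rho|\le1/K$. Then $\beta\theta=\beta\rho+o(\beta)$, and $\theta\le1.1$ for large $\beta$. Expand $(W^\circ)^2$ over pairs of directions.

*Different buckets.* By independence and (8), these pairs contribute at most $16\mu^2e^{2\beta\rho}$.

*Equal directions.* Since $G\le e^{\lambda/2}$, these contribute at most $C_\theta e^{\beta\rho+o(\beta)}$.

*Distinct directions in one bucket.* Here $\theta>0$. The Gaussians $\Xi_i=\mathbf g_{r,i}^\top(\mu\mathbf k+\lambda\mathbf q)-2H$ have mean $-2H$, variance $2H+o(\beta)$ and correlation $\omega$. On the windows, $|\Xi_i|=o(\beta)$. The expected product of the four factors $F,G$ for directions $i\ne j$ is therefore at most

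$$
e^{o(\beta)}\,\mathbb E\,e^{(\Xi_i+\Xi_j)/(1+\omega)}=e^{-2H/(1+\omega)+o(\beta)}.
$$

Using $\sigma\le1$, the total contribution is at most

$$
C_\theta\,e^{\beta\rho+o(\beta)}\,(n-1)\exp\Big(-H\frac{1-\omega}{1+\omega}\Big).
$$

We claim that $H\frac{1-\omega}{1+\omega}\ge S\theta^2/2$. After substituting (3) and clearing denominators, this reads

$$
S(S+\beta\theta)(1-\theta^2)+2\beta^2\theta^2\ge0.
$$

It is clear for $\theta\le1$. For $1\le\theta\le1.1$, we have $S=2\beta$, and the left side is at least $(2-6.2\cdot0.21)\beta^2>0$. These pairs thus also contribute at most $C_\theta e^{\beta\rho+o(\beta)}$.

*Bounding $C_\theta$.* By definition,

$$
C_\theta e^{-\beta\rho}=e^{o(\beta)}\max\Big\{\frac{e^H}{R'n},\ e^{H-a^2/2+\gamma\beta}\Big\}.
$$

In the second term, $H-a^2/2=\lambda^2(1-\theta^2)/2\le\alpha_0\beta$. In the first, $H-\ln n\le(\mathcal E(\alpha_0)+\gamma)\beta$, as three cases show.

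- For $0\le\theta<1$, the minimizer in (4) at $(\alpha_0,\theta)$ is $u=\lambda^2(1-\theta^2)/(2\beta)$. Hence $H-S\theta^2/2=\beta e_{\alpha_0}(\theta)$.
- For $\theta\ge1$, we have $H-S\theta^2/2=\beta(1+\theta-\theta^2)\le\beta$.
- For $\theta<0$, we have $H\le S/2\le\beta e_{\alpha_0}(0)$, because $S$ is largest at $\theta=0$.

Now (7) and $R'\ge R/3$ give $C_\theta e^{-\beta\rho}\le e^{(\alpha-\gamma)\beta+o(\beta)}$. ∎

The next two lemmas serve the lower bound.

**Lemma 9 (Truncated scores).** *Suppose Assumption 2 holds and $\ln L=O(\beta)$. Let $s=\sum_{\ell\le L}s_\ell$ be an accurate score with nonnegative terms. There are constants $c_0,C_0>0$ with the following property. For large $\beta$, one can fix a seed, a set $\mathcal G$ and a positive function $\tau$ on $\mathcal G$ so that*

$$
\tilde s(X,Y)=\mathbb I[Y\in\mathcal G]\sum_\ell\min\{1,\ s_\ell(\mathbf q,\mathbf k)/\tau(Y)\}
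$$

*satisfies*

$$
\mathbb E_\rho\tilde s\ge c_0,\qquad \mathbb E_{\rho'}\tilde s\le A(\rho'):=C_0e^{-\beta(\Delta(\rho')-\zeta)}\quad\text{for }\rho'\in\{0,\rho-\eta\}. \tag{9}
$$

*This holds for sign vectors and for Gaussian vectors, and also when the accurate output is $\mathbf T(\mathbf q)$. The seed may be taken from any prescribed event of probability $1-o(1)$.*

*Proof.* Draw $Y$. Given $Y$, draw the following keys independently:

- one $\rho$-correlated *target*, which is listed $L$ times with value $+1$;
- for each $\rho'\in\{0,\rho-\eta\}$, a group of $L\lceil e^{\beta(\Delta(\rho')-\zeta)}\rceil$ *distractors*, each $\rho'$-correlated with $Y$ and with value $-1$.

Each similarity differs from its nominal value by more than $t\le1$ with probability $O(e^{-\Omega(dt^2)})$, by Hoeffding's or Bernstein's inequality. There are $e^{O(\beta)}$ keys, and $d/\beta\to\infty$. Thus all the differences are $o(1)$, with probability $1-o(1)$. On this event the distractors carry an $e^{-\zeta\beta+o(\beta)}$ fraction of the true weight, and $\mathbf y=1-o(1)$.

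Let $s^*$ be the target's score and $s^-$ the total distractor score. Put $m=Ls^*/(Ls^*+s^-)$, with $0/0=0$. When defined, both $(1+\widehat{\mathbf y})/2$ and $(1+\mathbf T)/2$ are nonnegative, with mean $m$ given the seed and the input. Accuracy therefore gives

$$
\mathbb Em\ge3c-o(1),\qquad\text{where }3c=(1-\delta)(2-\varepsilon)/2.
$$

Fix a seed in the prescribed event for which $\mathbb Em\ge2c$. The set $\mathcal G=\{Y:\mathbb E[m\mid Y]\ge c\}$ has probability at least $c$.

Condition on $Y\in\mathcal G$. With probability at least $c/2$ we have $m\ge c/2$, which implies $s^*>0$ and $s^-\le2Ls^*/c$. Let $\tau(Y)$ be the largest $t$ with $\Pr[s^*\ge t\mid Y]\ge c/4$. Then $\tau>0$ and $\Pr[s^*>\tau\mid Y]\le c/4$. Hence

$$
\Pr[s^-\le2L\tau/c\mid Y]\ge c/4. \tag{10}
$$

Whenever $s^*\ge\tau$, the target has $\tilde s\ge1$. This proves the first part of (9), with $c_0=c^2/4$.

Let $B$ be the sum of $\tilde s/L$ over the distractors. Given $Y$, its terms are independent and lie in $[0,1]$, and $B\le s^-/(L\tau)$. Using (10) and the inequality $e^{-x}\le1-x/2$ on $[0,1]$,

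$$
\tfrac c4\,e^{-2/c}\le\mathbb E[e^{-B}\mid Y]\le e^{-\mathbb E[B\mid Y]/2}.
$$

Outside $\mathcal G$ we have $B=0$. So $\mathbb EB\le C_0:=4/c+2\ln(4/c)$. Dividing by the group sizes gives the second part of (9). ∎

**Lemma 10 (Integrated slope).** *In the notation of Lemma 5, suppose $p(\rho-\eta)\le e^{-\Gamma}p(\rho)$ for some $\Gamma>0$. Then*

$$
(1-\rho^2)\,\Gamma\le2\eta\sqrt{(U+\Gamma)(V+\Gamma)}.
$$

*Proof.* Let $\rho_1$ be the largest point of $[\rho-\eta,\rho]$ with $p(\rho_1)=e^{-\Gamma}p(\rho)$. For $t\in[\rho_1,\rho]$, we have $p(t)\ge e^{-\Gamma}p(\rho)$ and $1-t^2\ge1-\rho^2$. Integrate Lemma 5 over this interval. ∎

### A.3 Proof of Theorem 1

**Part (a).** Apply Lemma 9 with sign vectors. Splitting each table by bucket gives

$$
\tilde s=\sum_{i=1}^{LR}f_i(X)g_i(Y),\qquad 0\le f_i,g_i\le1,\qquad\sum_i\mathbb Ef_i=L,
$$

where the $f_i$ are bucket indicators. Let $p_i(t)=\mathbb E_tf_ig_i$.

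By (9), $\sum_ip_i(\rho)\ge c_0$, while the bracket below sums to at most $4$ over $i$. Some index, which we now suppress, therefore satisfies

$$
p(\rho)\ge\frac{c_0}4\Big[\frac1{LR}+\frac{\mathbb Ef}L+\frac{p(0)}{A(0)}+\frac{p(\rho-\eta)}{A(\rho-\eta)}\Big]. \tag{11}
$$

The first three terms, together with (6), give

$$
U\le\ln L+O(1),\qquad U+V\le\ln(LR)-\beta(\Delta(0)-\zeta)+O(1).
$$

For large $\beta$, the last term lets us apply Lemma 10 with $\Gamma=\beta(\Delta(\rho-\eta)-2\zeta)$.

The pairs $(U/\beta,V/\beta)$ are nonnegative and bounded. Take subsequential limits as $\beta\to\infty$, then as $\zeta\to0$, and then as $\eta\to0$. For every $\rho\in(0,1)$, we obtain $u,v\ge0$ with

$$
u\le\alpha,\qquad u+v\le\alpha+\kappa-\psi(\rho)+\psi(0),\qquad 4uv\ge(1-\rho^2)^2\psi'(\rho)^2. \tag{12}
$$

For softmax, (12) implies $\alpha>0$ and $\alpha+\kappa\ge e_\alpha(\rho)$. Choose the maximizer of $e_\alpha$, which lies in $(0,1/2]$. For $\rho\le1/2$ and large $\beta$, the input in Lemma 9 has values $\pm1$ and at most $5Le^{\beta(1/2-\zeta)}\le Le^{\beta/2}$ keys.

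**Part (b).** The tables are independent and identically distributed. By Lemmas 6–8,

$$
\mathbb E\Big|\frac{s(\mathbf q,\mathbf k)}L-e^{\beta\rho}\Big|\le\mathbb E|W-W'|+|\mathbb EW'-e^{\beta\rho}|+\sqrt{\frac{\mathbb E(W')^2}L}=o(e^{\beta\rho}),
$$

uniformly over all dimensions and all unit pairs.

Write $w_j=e^{\beta\mathbf q^\top\mathbf k_j}$ and $\widehat w_j=s(\mathbf q,\mathbf k_j)/L$. The ratio $Q=\sum_j|\widehat w_j-w_j|/\sum_jw_j$ has mean $o(1)$, uniformly in $N$ and the keys. If $Q<1$, then $\sum_j\widehat w_j>0$ and

$$
\|\widehat{\mathbf y}-\mathbf y\|_2\le\sum_j\Big|\frac{\widehat w_j}{\sum_i\widehat w_i}-\frac{w_j}{\sum_iw_i}\Big|\le2Q.
$$

Markov's inequality gives $\Pr[Q>\varepsilon/2]=o(1)$. ∎

## Appendix B: Additional Proofs

**Proof of Lemma 5.** Let $\nu$ be the law of a $\rho$-correlated pair, and let $\pi=fg\,\nu/p(\rho)$. Define

$$
\mathcal D_X=\mathbb E_\pi\ln\frac{\pi(X\mid Y)}{\nu(X\mid Y)},\qquad\mathcal D_Y=\mathbb E_\pi\ln\frac{\pi(Y\mid X)}{\nu(Y\mid X)}.
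$$

Put $\bar f(Y)=\mathbb E_\nu[f\mid Y]>0$. Since $f\le1$, Jensen's inequality gives

$$
\mathcal D_X=\mathbb E_\pi\ln(f/\bar f)\le\ln\mathbb E_\pi(1/\bar f)=V.
$$

Likewise $\mathcal D_Y\le U$. Differentiating the product formula for $\nu$ gives $(1-\rho^2)p'/p=\sum_i(\mathbb E_\pi X_iY_i-\rho)$. It therefore suffices to prove

$$
\Big|\sum_i(\mathbb E_\pi X_iY_i-\rho)\Big|\le2\sqrt{\mathcal D_X\mathcal D_Y}. \tag{13}
$$

*One coordinate.* Write $\pi(x,y)=(1+sx)(1+ty)(1+\rho xy)/(4Z)$, where $|s|,|t|\le1$ and $Z=1+\rho st$. Then

$$
\mathbb E_\pi XY-\rho=st(1-\rho^2)/Z.
$$

Let $\varphi(z)=(1+z)\ln(1+z)-z=\sum_{m\ge2}\frac{(-z)^m}{m(m-1)}$. The series converges absolutely on $[-1,1]$. Since $\mathbb E_\nu[X\mid Y]=\rho Y$,

$$
Z\mathcal D_X=\mathbb E_\nu\big[(1+tY)\big(\varphi(sX)-\varphi(s\rho Y)\big)\big].
$$

Group the terms $m=2j$ and $m=2j+1$. With $c_j=(1-\rho^{2j})/j$, this yields

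$$
2Z\mathcal D_X=\sum_{j\ge1}c_j\Big(\frac1{2j-1}-\frac{\rho st}{2j+1}\Big)s^{2j}.
$$

The series for $2Z\mathcal D_Y$ has the same positive coefficients, with $t^{2j}$ in place of $s^{2j}$. Put $w=|st|$. Cauchy–Schwarz gives

$$
2Z\sqrt{\mathcal D_X\mathcal D_Y}\ge\sum_{j\ge1}c_j\Big(\frac1{2j-1}-\frac{\rho w}{2j+1}\Big)w^j=c_1w+\sum_{j\ge1}\frac{c_{j+1}-\rho c_j}{2j+1}\,w^{j+1}.
$$

We have $c_{j+1}\ge\rho c_j$. This is immediate for $\rho=0$. For $\rho=e^{-z}$, it holds because $c_j\rho^{-j}=2\sinh(jz)/j$ increases with $j$. The right side is thus at least $(1-\rho^2)|st|$, which proves (13) for $d=1$.

*Many coordinates.* We use a conditioning that is standard in information complexity; see [15]. Let $O_i=(X_{<i},Y_{>i})$. Given $O_i$, the sum over $X_{>i}$ involves only $f$, and the sum over $Y_{<i}$ involves only $g$. The conditional law of $(X_i,Y_i)$ under $\pi$ therefore has the one-coordinate form above.

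Let $\mathcal D_{X,i}$ and $\mathcal D_{Y,i}$ be the two divergences of this conditional law. By the chain rule and convexity of relative entropy,

$$
\mathcal D_X=\sum_i\mathbb E_\pi\ln\frac{\pi(X_i\mid X_{<i},Y)}{\nu(X_i\mid Y_i)}\ge\sum_i\mathbb E_\pi\ln\frac{\pi(X_i\mid O_i,Y_i)}{\nu(X_i\mid Y_i)}=\sum_i\mathbb E_\pi\mathcal D_{X,i}.
$$

The chain rule in the reverse order gives $\mathcal D_Y\ge\sum_i\mathbb E_\pi\mathcal D_{Y,i}$. Apply the one-coordinate inequality given $O_i$, average, and sum over $i$. Cauchy–Schwarz then gives (13). ∎

**Proof of Theorem 2.** For the upper bound, apply Theorem 1(b) with $R=3$ and any $\alpha>5/4$. Each table is then a single nonnegative feature.

For the lower bound, we may assume $\ln D=O(\beta)$. By restricting to a subspace, we may also assume $d\le\beta^2$. Apply Lemma 9 with sign vectors, $\rho=1/2$, and the $D$ features as terms. Then $\tilde s=\sum_i\int_0^1\mathbb I_{\mathcal S_{i,t}}\,dt$, where

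$$
\mathcal S_{i,t}=\{(X,Y):Y\in\mathcal G,\ \phi_i(\mathbf q)\phi_i'(\mathbf k)\ge t\,\tau(Y)\}.
$$

Averaging over $(i,t)$ as in (11) gives one such set $\mathcal S$ with

$$
{\Pr}_\rho(\mathcal S)\ge\frac{c_0}3\Big[\frac1D+\frac{\Pr_0(\mathcal S)}{A(0)}+\frac{\Pr_{\rho-\eta}(\mathcal S)}{A(\rho-\eta)}\Big]. \tag{14}
$$

We now extract a rectangle from $\mathcal S$. Order the $2^d$ keys by decreasing $\phi_i'$. For each $Y$, the section of $\mathcal S$ is an initial segment. The binary expansion of its length splits it into dyadic intervals, with at most one of each length. For a dyadic interval $I$, let $J_I$ be the set of $Y$ that use it. The nonempty rectangles $I\times J_I$ partition $\mathcal S$.

Group these rectangles by $|I|$ and $\lfloor\log_2|J_I|\rfloor$. There are at most $(d+1)^2$ groups. In a group of $m$ rectangles, the intervals are disjoint, and so are the sets $J_I$. Moreover, $I'\times J_I\subseteq\mathcal S$ whenever $I'$ equals or precedes $I$. This gives at least $m^2/2$ disjoint subsets of $\mathcal S$, each at least half as large as any rectangle of the group. Every rectangle in the group thus has

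$$
p(0)\le4\,{\Pr}_0(\mathcal S)/m^2.
$$

A second averaging gives a rectangle, in a group of some size $m$, with

$$
p(\rho)\ge\frac{\Pr_\rho(\mathcal S)}2\Big[\frac1{m(d+1)^2}+\frac{p(\rho-\eta)}{\Pr_{\rho-\eta}(\mathcal S)}\Big].
$$

By (14), this rectangle satisfies $p(\rho-\eta)/p(\rho)=O(A(\rho-\eta))$ and

$$
e^{U+V}=\frac{p(0)}{p(\rho)^2}\le16(d+1)^4\,\frac{\Pr_0(\mathcal S)}{\Pr_\rho(\mathcal S)^2}\le D\,e^{-\beta(\rho-\zeta)+o(\beta)}.
$$

Apply Lemma 10 and take limits as in (12). Since $u+v\ge2\sqrt{uv}$, we obtain

$$
\liminf\frac{\ln D}\beta\ge\rho+(1-\rho^2)=\frac54.\qquad∎
$$

**Proof of Theorem 3.** For $P\le d$, the singular values of $\mathbf W_\ell/\sqrt d$ lie within $\sqrt{P/d}+t$ of $1$, except with probability at most $2e^{-dt^2/2}$ [16, Theorem II.13]. Here $P=O(\beta)$ and $L=e^{O(\beta)}$. So for some $\iota=o(1)$, with probability $1-o(1)$, every table has all these singular values in $[1-\iota,1+\iota]$.

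Apply Lemma 9 with Gaussian vectors, $\eta=\rho/2$, and a seed in this event. The averaging in (11) gives a bucket indicator $f$ and a function $0\le g\le1$ with $p(\rho)>0$ and

$$
\frac{p(\rho)}{\mathbb Ef}\ge e^{-\alpha\beta-o(\beta)},\qquad\frac{p(\rho)}{\mathbb Ef}\ge e^{\beta(\rho-\zeta)-O(1)}\,\mathbb Eg. \tag{15}
$$

Let $\overline{\mathbf W}$ be this table's matrix divided by $\sqrt d$. Change the signs of its rows so that the bucket is $\{\overline{\mathbf W}X\ge0\}$, up to a null set. Within factors $e^{o(\beta)}$, the density of $\overline{\mathbf W}X$ is bounded below by that of $\mathcal N(0,(1-\iota)^2I_P)$ and above by that of $\mathcal N(0,(1+\iota)^2I_P)$. Thus $\mathbb Ef=2^{-P}e^{o(\beta)}$.

Since $p(\rho)\le\mathbb Eg$, the second part of (15) gives $\kappa\ge\rho-\zeta$. Letting $\zeta\to0$ and $\rho\to1$ proves $\kappa\ge1$.

For the other bound, write $X=\rho Y+\sqrt{1-\rho^2}\,X'$, with $X'$ standard Gaussian and independent of $Y$. The normal distribution function $\Phi$ is log-concave, so $\Phi(x)\le\frac12e^{\sqrt{2/\pi}\,x}$. The density bound for $\overline{\mathbf W}X'$ yields

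$$
\mathbb E[f\mid Y]\le e^{o(\beta)}\prod_{i=1}^P\Phi\Big(\frac{\rho\,(\overline{\mathbf W}Y)_i}{(1+\iota)\sqrt{1-\rho^2}}\Big)\le e^{o(\beta)}\,(\mathbb Ef)\,e^Z.
$$

Here $Z$ is a linear function of $Y$ with variance at most $v_0=2P\rho^2/(\pi(1-\rho^2))$.

Both lower bounds in (15) therefore hold for $\mathbb E[ge^Z]$, up to factors $e^{o(\beta)}$. Put $t=\beta(\rho-2\zeta)$. The event $Z\le t$ contributes at most $e^t\,\mathbb Eg$ to this expectation, which is a vanishing fraction by the second bound. For small $\rho$, we have $z:=t/v_0\ge1$. Hence

$$
e^{-\alpha\beta-o(\beta)}\le\mathbb E\big[e^Z\,\mathbb I[Z>t]\big]\le\mathbb E\,e^{zZ-(z-1)t}\le e^{t-t^2/(2v_0)}.
$$

Use $P/\beta\to\kappa/\ln2$, and let $\zeta\to0$. This gives

$$
\alpha\ge\frac{\pi\ln2\,(1-\rho^2)}{4\kappa}-\rho.
$$

Letting $\rho\to0$ proves $\alpha\kappa\ge\pi\ln2/4$. The last assertion follows because $\kappa+\pi\ln2/(4\kappa)$ increases on $[1,\infty)$. ∎

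**Proof of Corollary 4.** Take $\beta=P$, $\kappa=\ln2$ and $\psi(\rho)=\ln(1-\arccos(\rho)/\pi)$, so that $\psi'(0)=2/\pi$. Since $\kappa>1/(\pi^2\ln2)$, it suffices to consider subsequences with $\ln L/P\to\alpha\le\kappa$. For these, (12) gives

$$
(1-\rho^2)^2\psi'(\rho)^2\le4u(\alpha+\kappa-u)\le4\alpha\kappa.
$$

Letting $\rho\to0$ yields $\alpha\ge1/(\pi^2\ln2)$. ∎
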